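\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\affZ}{\operatorname{aff}_{\Z}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\verts}{\operatorname{vert}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The largest Helly number of a subgroup of $\R^d$\\ is single-exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Doignon's theorem states that the Helly number of the lattice $\Z^d$ is $2^d$.
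    We prove that every additive subgroup of $\R^d$, discrete or not, has Helly number $O(\sqrt{d}\, 4^d)$.
    De Loera, La Haye, Oliveros, and Rold\'an-Pensado (2017) had conjectured that this number is finite.
    Our bound is best possible up to the base of the exponential.
    It implies that if a real system $Ax \le b$ with $A$ of rank $d$ has no integer solution, then this is certified by $O(\sqrt{d}\, 4^d)$ of its inequalities, regardless of the number of variables.
    We also show that the bound $2^d$, which holds for rational $A$, fails for every $d \ge 19$, and that the correct base is at least $9^{1/3} > 2.08$.
\end{abstract}

\section{Introduction}
The \emph{Helly number} $h(S)$ of a set $S \subseteq \R^d$ is the least $h$ such that every finite family of convex sets without a common point in $S$ has a subfamily of at most $h$ members without a common point in $S$.
Helly's theorem says that $h(\R^d) = d+1$, and Doignon~\cite{Doignon} proved that $h(\Z^d) = 2^d$.
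Bell~\cite{Bell} and Scarf~\cite{Scarf} found the latter result in the context of integer programming, where it bounds the number of constraints needed to certify infeasibility or optimality.
Both theorems are special cases of the formula $h(\Z^b \times \R^a) = (a+1)2^b$, see Hoffman~\cite{Hoffman} and Averkov and Weismantel~\cite{AW}.

For a system $Ax \le b$ in $n$ integer variables with rational $A$, the relevant parameter is the rank $d$ of $A$.
Indeed, $A\Z^n$ is a $d$-dimensional lattice, and so infeasibility is certified by $2^d$ inequalities, however large $n$ is.
If $A$ has irrational entries, then the group $A\Z^n$ need not be discrete and this argument is not available.

Work on the relaxation complexity of Kaibel and Weltge~\cite{KW} has shown how different the irrational case is.
Improving on Aprile, Averkov, Di Summa, and Hojny~\cite{Aprile}, Averkov, Keil, and Weltge~\cite{AKW} recently constructed $O(\log n)$ irrational inequalities whose integer solutions are the vertices of the $n$-dimensional standard simplex.
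Thus, a system of rank $d$ can have a finite solution set whose dimension is exponential in $d$.
This raises the question of how much control the rank still gives over an integer program with real coefficients.

For certificates of infeasibility, this is a question about the Helly numbers of arbitrary additive subgroups of $\R^d$.
These were studied by De Loera, La Haye, Oliveros, and Rold\'an-Pensado~\cite{DLOR}, who obtained bounds in special cases, including the planar one, and conjectured that $h(G)$ is finite for every subgroup $G$ (see also the survey~\cite{ADS}).
The closure of $G$ is a mixed-integer lattice, so the formula above takes care of open convex sets.
The difficulty lies on the boundary, because the intersection of $G$ with a hyperplane can be far sparser than the closure of $G$ suggests.
A direct recursion into the bounding hyperplanes loses an exponential factor on each of $d$ levels and only leads to a bound of the form $2^{O(d^2)}$.

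We show that these losses do not accumulate.
Throughout the paper, let $d \ge 1$ and
\[
    w_d := \binom{2d-1}{d} + 1.
\]

\begin{theorem}
    \label{thmUpper}
    Every additive subgroup $G$ of $\R^d$ satisfies $h(G) \le (d+1)\, w_d = O(\sqrt{d}\, 4^d)$.
\end{theorem}

Closed subgroups of $\R^d$ have Helly number at most $2^d$, so one might expect this bound to hold in general.
It is violated by an exponential factor.

\begin{theorem}
    \label{thmLower}
    For every $d$, some finitely generated subgroup $G$ of $\R^d$ satisfies
    \[
        h(G) \ge 2^{d-1} (9/8)^{\lfloor (d-1)/3 \rfloor}.
    \]
    This number exceeds $2^d$ for all $d \ge 19$.
\end{theorem}

Hence, the largest Helly number of a subgroup of $\R^d$ is $2^{\Theta(d)}$.
To translate this to integer programming, write a matrix $A$ of rank $d$ as $A = CB$ with $B \in \R^{d \times n}$, and apply Theorem~\ref{thmUpper} to the halfspaces given by $Cy \le b$ and the group $B(\Z^k \times \R^{n-k})$.

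\begin{corollary}
    \label{corIP}
    Let $A \in \R^{m \times n}$ have rank $d$, and let $b \in \R^m$ and $0 \le k \le n$.
    If $Ax \le b$ has no solution in $\Z^k \times \R^{n-k}$, then the same holds for a subsystem of at most $(d+1)\,w_d$ inequalities.
\end{corollary}

Our argument also restricts the finite sets that can be described by systems of small rank.

\begin{theorem}
    \label{thmCover}
    Let $B \in \R^{d \times n}$, let $C \subseteq \R^d$ be convex, and suppose that $X = \{x \in \Z^n : Bx \in C\}$ is finite.
    Then $X$ is covered by at most $w_d$ affine subspaces of dimension at most $d$.
    In particular, $\dim X < (d+1)\,w_d$.
\end{theorem}

Averkov and Schymura~\cite{AS} proved that $\Omega(\log n)$ linear inequalities are necessary to describe a finite $n$-dimensional set of integer points.
By Theorem~\ref{thmCover}, $\Omega(\log n)$ linear forms are necessary even if arbitrary convex constraints may be imposed on them.
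The construction in~\cite{AKW} is therefore optimal up to a constant factor in this wider model as well.

The main tool in our proofs comes from the Erd\H{o}s--Ginzburg--Ziv problem on zero sums in $\F_p^d$.
Zakharov~\cite{Zakharov} used the polynomial method to show that a rational polytope has at most $w_d$ vertices if no face of positive dimension contains, in its relative interior, an integer affine combination of its own vertices.
He also proved a Helly-type theorem for flags of rational polytopes that are equipped with lattices.
This is the earlier work closest to ours.
We extend his vertex bound to points with arbitrary real coordinates.
We then use it to treat all boundary pieces of a given level simultaneously, which replaces the product over the levels by a sum.

\section{Upper bound}
For a set $Y \subseteq \R^d$, let $\cl Y$ be its closure and let $\affZ Y$ be the set of affine combinations of points in $Y$ with integer coefficients.
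If $Y$ lies in an affine subspace $L$, then $\inte_L Y$ denotes its interior relative to $L$.
We use the classical description of closed subgroups of $\R^d$ in the following form: if a coset $\Gamma$ of a subgroup has affine hull $L$, then there are affine coordinates on $L$ in which $\cl \Gamma = \Z^b \times \R^a$, where $a + b = \dim L$.

Adapting the terminology of~\cite{Zakharov}, we call a family of points $y_1, \dots, y_N \in \R^d$ \emph{hollow} if there are no set $I \subseteq [N]$ with $|I| \ge 2$ and positive numbers $\lambda_i$, $i \in I$, summing to $1$ such that
\begin{equation}
    \label{eqNotHollow}
    \sum_{i \in I} \lambda_i y_i \in \cl \affZ \{y_i : i \in I\}.
\end{equation}
Note that the coset on the right-hand side depends on $I$.
Our first goal is to bound the size of hollow families.
The next lemma and its proof are due to Zakharov~\cite{Zakharov} (see Naslund~\cite{Naslund} for a related bound).
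We include the short argument for completeness.

\begin{lemma}
    \label{lemZeroSum}
    Let $p$ be a prime and $v_1, \dots, v_N \in \F_p^d$ with $N > w_d$.
    Then there are indices $i_1, \dots, i_p \in [N]$, not all equal, such that $v_{i_1} + \dots + v_{i_p} = \zero$.
\end{lemma}
\begin{proof}
    The polynomials over $\F_p$ in $d$ variables of degree less than $d$ form a space of dimension $\binom{2d-1}{d} < N-1$.
    Hence, there is a non-zero vector $c \in \F_p^N$ with $c_N = 0$ such that $\sum_i c_i f(v_i) = 0$ for every such polynomial $f$.
    Consider the polynomial
    \[
        q(z_1, \dots, z_p) = \prod_{j=1}^d \bigl(1 - (z_{1,j} + \dots + z_{p,j})^{p-1}\bigr)
    \]
    in $z_1, \dots, z_p \in \F_p^d$.
    Its value is $1$ if $z_1 + \dots + z_p = \zero$ and $0$ otherwise.
    If the lemma fails, then $q(v_{i_1}, \dots, v_{i_p}) = 1$ holds exactly for $i_1 = \dots = i_p$, and so
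    \[
        \sum_{i_1, \dots, i_{p-1} \in [N]} c_{i_1} \cdots c_{i_{p-1}} \, q(v_{i_1}, \dots, v_{i_{p-1}}, v_t) = c_t^{p-1} \quad \text{for all } t \in [N].
    \]
    By the choice of $c$, a monomial of $q$ can only contribute to the left-hand side if it has degree at least $d$ in each of $z_1, \dots, z_{p-1}$.
    As $\deg q \le d(p-1)$, such a monomial does not involve $z_p$.
    Thus, the left-hand side does not depend on $t$.
    This contradicts $c_N = 0$ and $c \ne \zero$.
\end{proof}

To apply this to real points, we reduce them modulo a suitable prime, a device that is also used in~\cite{VWW}.
The reduction does not respect order or topology.
It does, however, respect the integer-valued affine functions on every subfamily, and these determine the closure in~\eqref{eqNotHollow}.

\begin{lemma}
    \label{lemHollow}
    A hollow family in $\R^d$ has at most $w_d$ members.
\end{lemma}
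\begin{proof}
    Let $y_1, \dots, y_N \in \R^d$ with $N > w_d$.
    By the description of closed subgroups, for every non-empty $I \subseteq [N]$ there is a finite set $\mathcal{F}_I$ of affine functions $\R^d \to \R$ such that
    \begin{equation}
        \label{eqClosure}
        \cl \affZ \{y_i : i \in I\} = \bigl\{ z \in \operatorname{aff}\{y_i : i \in I\} : f(z) \in \Z \text{ for all } f \in \mathcal{F}_I \bigr\}.
    \end{equation}
    Let $R$ be the subring of $\R$ generated by $1$, the coordinates of $y_1, \dots, y_N$, and the coefficients of the functions in all sets $\mathcal{F}_I$.

    We claim that there is a ring homomorphism $\varphi : R \to \F_p$ for infinitely many primes $p$.
    The $\Q$-algebra generated by $R$ is finitely generated, so by the Nullstellensatz its quotient by a maximal ideal is a number field $\Q(\theta)$, where we may take $\theta$ to be an algebraic integer.
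    The image of $R$ lies in $\Z[\theta, 1/M]$ for some positive integer $M$.
    Like every non-constant integer polynomial, the minimal polynomial of $\theta$ has a root modulo infinitely many primes.
    If such a prime $p$ does not divide $M$, then sending $\theta$ to this root defines a homomorphism $\Z[\theta, 1/M] \to \F_p$.
    This proves the claim.

    Fix such $p$ and $\varphi$, and apply $\varphi$ to vectors coordinatewise.
    By Lemma~\ref{lemZeroSum}, there are $I \subseteq [N]$ with $|I| \ge 2$ and positive integers $\alpha_i$, $i \in I$, with $\sum_{i \in I} \alpha_i = p$ and $\sum_{i \in I} \alpha_i \varphi(y_i) = \zero$.
    Let $z = \sum_{i \in I} (\alpha_i / p)\, y_i$ and consider any $f \in \mathcal{F}_I$, say $f(x) = \langle c, x \rangle + \gamma$.
    Then $p f(z) = \sum_{i \in I} \alpha_i f(y_i)$ is an integer, and its residue modulo $p$ is
    \[
        \varphi\Bigl(\sum_{i \in I} \alpha_i f(y_i)\Bigr) = \Bigl\langle \varphi(c), \sum_{i \in I} \alpha_i \varphi(y_i) \Bigr\rangle + p\, \varphi(\gamma) = 0.
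    \]
    Thus, $f(z) \in \Z$.
    By~\eqref{eqClosure}, the point $z$ shows that the family is not hollow.
\end{proof}

The next lemma refines the mixed-integer Helly theorem: the number of convex sets that are needed within a region is bounded by the size of a hollow family in that region.
Its proof combines the projection argument from~\cite{AW} with an exchange argument in the style of Hoffman~\cite{Hoffman}.

\begin{lemma}
    \label{lemMixed}
    Let $\Gamma = \Z^b \times \R^a$ and let $C \subseteq \R^{b+a}$ be a bounded open convex set with $C \cap \Gamma \ne \emptyset$.
    Let $\mathcal{K}$ be a finite family of convex sets without a common point in $C \cap \Gamma$.
    Then, for some $N \ge 1$, there are a hollow family of $N$ points in $C \cap \Gamma$ and at most $N$ members of $\mathcal{K}$ without a common point in $C \cap \Gamma$.
\end{lemma}
\begin{proof}
    Let $\pi$ be the projection onto the first $b$ coordinates.
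    The set $T = \pi(C) \cap \Z^b$ is finite and non-empty, and it contains all integer points of its convex hull.
    For each $u \in T$, we apply Helly's theorem to the sets $K \cap C \cap \pi^{-1}(u)$, $K \in \mathcal{K}$.
    We obtain a subfamily $\mathcal{K}_u$ of at most $a+1$ members such that the convex set $\pi(C \cap \bigcap \mathcal{K}_u)$ misses $u$.
    Among these convex sets, choose a minimal collection $D_1, \dots, D_q$ without a common point in $T$.
    The corresponding members of $\mathcal{K}$, of which there are at most $N := (a+1)q$, have no common point in $C \cap \Gamma$.

    Call a $q$-element set $U \subseteq T$ \emph{critical} if $\bigcap_{u \in U} \conv(U \setminus \{u\})$ contains no integer point.
    Critical sets exist.
    Indeed, by minimality there are points $u_1, \dots, u_q \in T$ such that $u_j \in D_i$ if and only if $i \ne j$, and then $\conv\{u_j : j \ne i\} \subseteq D_i$ for all $i$.
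    Choose a critical set $U$ whose convex hull contains as few integer points as possible.
    Every point of $U$ is a vertex of $\conv U$, since otherwise it would lie in all sets $\conv(U \setminus \{u\})$.

    We claim that $\conv(U) \cap \Z^b = U$.
    Otherwise, choose an integer point $z \in \conv(U) \setminus U$ for which $J(z) := \{u \in U : z \in \conv(U \setminus \{u\})\}$ is as large as possible.
    As $U$ is critical, there is some $u_0 \in U \setminus J(z)$.
    The convex hull of $U' := (U \setminus \{u_0\}) \cup \{z\}$ is contained in $\conv(U) \setminus \{u_0\}$, so $U'$ is not critical.
    Hence, there is an integer point
    \[
        z' \in \conv(U \setminus \{u_0\}) \cap \bigcap_{u \in U \setminus \{u_0\}} \conv(U' \setminus \{u\}).
    \]
    Each vertex of $\conv U$ is missed by one of these sets, so $z' \notin U$.
    For $u \in J(z)$, we have $\conv(U' \setminus \{u\}) \subseteq \conv(U \setminus \{u\})$.
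    Thus, $J(z') \supseteq J(z) \cup \{u_0\}$, which contradicts the choice of $z$.

    Since $C$ is open, we can pick $a+1$ affinely independent points in $C \cap \pi^{-1}(u)$ for each $u \in U$.
    This gives $N$ points $y_i \in C \cap \Gamma$.
    Suppose that they satisfy~\eqref{eqNotHollow} for some $I$ and $\lambda$.
    Then $\sum_{i \in I} \lambda_i \pi(y_i)$ is an integer point of $\conv U$ and hence a vertex.
    So all $y_i$ with $i \in I$ lie in the same fiber of $\pi$, and they are affinely independent.
    But then $\affZ\{y_i : i \in I\}$ is closed and~\eqref{eqNotHollow} forces the $\lambda_i$ to be integers, which is impossible for $|I| \ge 2$.
\end{proof}

Now fix a subgroup $G$ of $\R^d$.
For a finite set $S \subseteq G$ and an affine subspace $L$, let
\[
    C_L(S) := \inte_L \conv(S \cap L).
\]
We say that $S$ \emph{fills} $L$ if $C_L(S)$ contains a point of $G$.
In this case, $L$ is the affine hull of $S \cap L$, so $S$ fills only finitely many subspaces.
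Note that $S$ fills $\{x\}$ for every $x \in S$, and that $S$ fills every subspace that is filled by a subset of $S$.
The following lemma says that the maximal filled subspaces together have room for only $w_d$ points of hollow families.

\begin{lemma}
    \label{lemFilled}
    Let $L_1, \dots, L_q$ be the inclusion-maximal subspaces filled by a finite set $S \subseteq G$.
    For each $j \in [q]$, suppose that there is a hollow family of $N_j$ points in $C_{L_j}(S) \cap \cl(G \cap L_j)$.
    Then $N_1 + \dots + N_q \le w_d$.
\end{lemma}
\begin{proof}
    By Lemma~\ref{lemHollow}, it suffices to show that the concatenation $(y_i)$ of the $q$ families is hollow.
    Suppose that $z = \sum_{i \in I} \lambda_i y_i$ satisfies~\eqref{eqNotHollow}.
    Let $J \subseteq [q]$ index the families that contribute to this sum.
    Since each single family is hollow, we have $|J| \ge 2$.
    Let $L$ be the affine hull of $\bigcup_{j \in J} L_j$.

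    Consider an affine function that is non-negative on $S \cap L$ and vanishes at $z$.
    It vanishes at each $y_i$ with $i \in I$.
    These points lie in the relative interiors of the sets $\conv(S \cap L_j)$, so the function vanishes on each $L_j$ with $j \in J$ and hence on $L$.
    This shows $z \in C_L(S)$.

    Moreover, $\cl(G \cap L)$ is a coset of a closed subgroup and contains all $y_i$ with $i \in I$.
    By~\eqref{eqNotHollow}, it contains $z$.
    Since $C_L(S)$ is open in $L$, it must contain a point of $G$.
    Thus, $S$ fills $L$, which contradicts the maximality of the subspaces $L_j$, $j \in J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmUpper}]
    Let $K_1, \dots, K_m$ be an inclusion-minimal family of convex sets without a common point in $G$.
    By minimality, there are $x_1, \dots, x_m \in G$ such that $x_j \in K_i$ if and only if $i \ne j$.
    The set $S_0 = \{x_1, \dots, x_m\}$ has $m$ elements and satisfies $\conv(S_0 \setminus \{x_i\}) \subseteq K_i$ for all $i$.
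    This implies
    \begin{equation}
        \label{eqCritical}
        G \cap \bigcap_{y \in Y} \conv(Y \setminus \{y\}) = \emptyset \quad \text{for all non-empty } Y \subseteq S_0.
    \end{equation}
    For $S \subseteq S_0$, let $k(S)$ be the largest dimension of a subspace filled by $S$, where $k(\emptyset) = -1$.
    We show that if $S$ is non-empty, then $k(S)$ can be decreased by deleting at most $w_d$ points.
    Since $k(S_0) \le d$, and $k(S) \ge 0$ for non-empty $S$, this yields $m \le (d+1)\,w_d$.

    Let $L_1, \dots, L_q$ be the inclusion-maximal subspaces filled by $S$.
    Fix $j \in [q]$ and put $Y = S \cap L_j$.
    By~\eqref{eqCritical}, the convex sets
    \[
        K'_y := \inte_{L_j} \conv(Y \setminus \{y\}), \qquad y \in Y,
    \]
    have no common point in $G$.
    As they are open in $L_j$, they have no common point in $\Gamma := \cl(G \cap L_j)$ either.
    The affine hull of $\Gamma$ is $L_j$, so in suitable coordinates on $L_j$ we can apply Lemma~\ref{lemMixed} with $C = C_{L_j}(S)$.
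    We obtain a hollow family of $N_j$ points in $C \cap \Gamma$ and a set $R_j \subseteq Y$ with $|R_j| \le N_j$ such that $C \cap \bigcap_{y \in R_j} K'_y$ contains no point of $\Gamma$.
    This intersection contains $C_{L_j}(S \setminus R_j)$, so $S \setminus R_j$ does not fill $L_j$.

    Let $R = R_1 \cup \dots \cup R_q$.
    By Lemma~\ref{lemFilled}, we have $|R| \le w_d$.
    Every subspace filled by $S \setminus R$ is filled by $S$ and differs from $L_1, \dots, L_q$, so it is properly contained in one of them.
    Thus, $k(S \setminus R) < k(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmCover}]
    We may assume $X \ne \emptyset$.
    Then $B$ is injective on $\Z^n$, since otherwise $X$ would be infinite.
    Let $G = B\Z^n$ and $S = BX = G \cap C$.
    The inclusion-maximal subspaces $L_1, \dots, L_q$ filled by $S$ cover $S$.
    A single point is a hollow family, so Lemma~\ref{lemFilled} gives $q \le w_d$.
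    Each set $C_{L_j}(S) \subseteq C$ is open in $L_j$ and contains a finite, positive number of points of $G$.
    Hence, the coset $G \cap L_j$ is discrete, that is, a translate of a lattice of rank at most $d$.
    By injectivity, the same holds for its preimage in $\Z^n$, which therefore lies in an affine subspace of dimension at most $d$.
\end{proof}

\section{Construction}
We now prove Theorem~\ref{thmLower}.
We call a polytope $Q \subseteq \R^n$ with integer vertices \emph{good} if it has pairwise disjoint faces $F_1, \dots, F_s$ that cover $Q \cap \Z^n$ and satisfy $F_j \cap \affZ(\verts F_j) = \verts F_j$ for all $j$.
Here, $\verts F$ denotes the vertex set of $F$.
Since $\affZ(V \times W) = \affZ V \times \affZ W$, Cartesian products of good polytopes are good.

A good polytope may contain integer points that are not vertices.
We remove all of them with one additional coordinate.
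As in the treatment of free joins in~\cite{AKW} and the liftings in~\cite{Aprile}, the idea is that a single equation with rationally independent coefficients can enforce many equations on integer vectors.

\begin{lemma}
    \label{lemLift}
    If $Q \subseteq \R^{d-1}$ is a good polytope with $m$ vertices, then some finitely generated subgroup $G$ of $\R^d$ satisfies $h(G) \ge m$.
\end{lemma}
\begin{proof}
    Let $F_1, \dots, F_s$ be as in the definition and put $V_j = \verts F_j$.
    These sets partition $\verts Q$.
    Choose affine functions $g_1, \dots, g_s : \R^{d-1} \to \R$ whose $sd$ coefficients, including the constant terms, are linearly independent over $\Q$, and define
    \[
        X = \{(v, g_j(v)) : j \in [s],\ v \in V_j\} \subseteq \R^d.
    \]
    The $m$ points of $X$ project to distinct vertices of $Q$, so they are the vertices of $\conv X$.

    We claim that $\conv X \cap \affZ X = X$.
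    Let $(u,t)$ lie in this intersection, and write $(u,t) = \sum_{j} \sum_{v \in V_j} z_v \cdot (v, g_j(v))$ with integers $z_v$.
    Then $u \in Q \cap \Z^{d-1}$, so $u \in F_i$ for some $i$.
    Since $F_i$ is a face of $Q$, the point $(u,t)$ is a convex combination of the points $(v, g_i(v))$ with $v \in V_i$.
    This gives
    \[
        g_i(u) = t = \sum_{j=1}^s \sum_{v \in V_j} z_v\, g_j(v).
    \]
    Both sides are integer combinations of the coefficients of $g_1, \dots, g_s$.
    Comparing the multiples of the coefficients of $g_i$, we obtain $\sum_{v \in V_i} z_v = 1$ and $\sum_{v \in V_i} z_v v = u$.
    Thus, $u \in F_i \cap \affZ V_i = V_i$ and hence $(u,t) \in X$.

    By the claim, the $m$ sets $\conv(X \setminus \{x\})$, $x \in X$, have no common point in $\affZ X$, while any $m-1$ of them share a point of $X$.
    As $\affZ X$ is a translate of a finitely generated group, the lemma follows.
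\end{proof}

It remains to find a good polytope with more vertices than the cube of the same dimension.
Nine-point configurations of the following kind go back to the work of Elsholtz~\cite{Elsholtz} on zero sums, see also~\cite{Zakharov}.

\begin{lemma}
    \label{lemNine}
    There is a good polytope $P \subseteq \R^3$ with nine vertices.
\end{lemma}
\begin{proof}
    Let $P$ be the convex hull of
    \[
        D = \{(\pm 1, 0, 0), (0, \pm 1, 0)\}, \qquad E = \{0,1\}^2 \times \{1\}, \qquad \text{and} \qquad v = (1,1,2).
    \]
    The section of $P$ at height $1$ is the convex hull of $E$ and the midpoints between $v$ and the points of $D$.
    These midpoints are the midpoints of the edges of the unit square $\conv E$.
    Hence, the section equals $\conv E$, and all nine points are vertices of $P$.
    The only other integer point of $P$ is the origin, which lies in the face $\conv D$.
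    It does not belong to $\affZ D$, because all points of $\affZ D$ have odd coordinate sum.
    Thus, the face $\conv D$ and the five remaining vertices show that $P$ is good.
\end{proof}

To obtain Theorem~\ref{thmLower}, let $k = \lfloor (d-1)/3 \rfloor$ and apply Lemma~\ref{lemLift} to $P^k \times [0,1]^{d-1-3k}$, which is good and has $2^{d-1}(9/8)^k$ vertices.
For $d \ge 19$, we have $(9/8)^k \ge (9/8)^6 > 2$.

The same lower bound applies to integer programs.
In the proof of Lemma~\ref{lemLift}, take a linear description of $\conv X$ and add, for each $x \in X$, an inequality that is violated by $x$ and by no other point of $X$.
Writing $\affZ X = x_0 + B\Z^n$ turns this into a system of rank at most $d$ without integer solutions, and every subsystem without integer solutions contains all $m$ added inequalities.

\section{Remarks}

\subsection{Base of the exponential}
Let $h_d$ be the largest Helly number of a subgroup of $\R^d$.
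We have shown that
\[
    2.08 < 9^{1/3} \le \liminf_{d \to \infty} h_d^{1/d} \le \limsup_{d \to \infty} h_d^{1/d} \le 4,
\]
and we do not know the correct base.
The number $w_d$ enters our proof only through Lemma~\ref{lemZeroSum}.
Let $w(\F_p^d)$ be the largest $N$ for which the conclusion of that lemma can fail, which is the weak Erd\H{o}s--Ginzburg--Ziv constant of~\cite{Zakharov}.
Since the proof of Lemma~\ref{lemHollow} works for infinitely many primes, we have in fact shown
\[
    h_d \le (d+1) \limsup_{p \to \infty} w(\F_p^d).
\]
Thus, any better upper bound on $w(\F_p^d)$ for all large primes carries over to integer programs with real coefficients.

\subsection{Systems with finitely many solutions}
Suppose that $A$ has rank $d$ and that $Ax \le b$ has exactly $k \ge 1$ integer solutions.
Then some subsystem of at most $(k+1)(d+1)\,w_d$ inequalities has the same integer solutions.
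This is a counterpart of the quantitative versions of Doignon's theorem in~\cite{ABDL, AGPSW}.
To see it, write $A = CB$ with $B \in \R^{d \times n}$, and recall that $B$ is injective on $\Z^n$.
As $G = B\Z^n$ is countable, some linear function $g : \R^d \to \R$ is injective on $G$.
The level sets of $g$ through the images of the $k$ solutions contain no other points of $G$, and they cut $\R^d$ into $k+1$ open convex sets.
Now apply Theorem~\ref{thmUpper} to each of these sets together with the halfspaces given by $Cy \le b$.

\subsection{Deciding feasibility in fixed rank}
Lenstra~\cite{Lenstra} showed that rational integer programs with a fixed number of inequalities can be solved in polynomial time, even if the number of variables is not fixed.
Passing to closures, as we did above, extends the feasibility part of this result to algebraic coefficients.
We assume that a real algebraic number $\theta$ is given by the list of coefficients of its minimal polynomial and an isolating interval, and that the entries of $A$ and $b$ are given by their coordinates in the power basis of $\Q(\theta)$.

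\begin{proposition}
    For fixed $d$, one can decide in polynomial time whether a system $Ax \le b$ over $\Q(\theta)$ with $A$ of rank at most $d$ has an integer solution.
    Here, $\theta$ and the numbers of variables and inequalities are part of the input.
\end{proposition}
\begin{proof}
    We go through all sets $I$ of at most $d$ rows.
    Comparing coefficients of the powers of $\theta$ turns $A_I x = b_I$ into a rational system.
    Using the Hermite normal form, we either find that it has no integer solution and discard $I$, or write its set of integer solutions as $x_0 + B\Z^s$.
    Substitute $x = x_0 + Bz$ into $Ax \le b$.
    We discard $I$ if a resulting inequality has zero left-hand side and negative right-hand side.
    Otherwise, let $A'z \le b'$ consist of the inequalities with non-zero left-hand side.
    The original system has an integer solution if and only if $A'z < b'$ has one for some remaining $I$.
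    Indeed, given an integer solution, one can take for $I$ a maximal linearly independent set of rows that are tight at it.

    The integer vectors in the row space of $A'$ form a lattice of rank at most $d$.
    It is defined by linear equations over $\Q(\theta)$ whose coefficients are minors of $A'$ of order at most $d$, so we can compute a basis as before.
    Let $U$ be the matrix with this basis as rows.
    By Kronecker's theorem, $\cl(\Z^s + \ker A') = \{z \in \R^s : Uz \text{ is integer}\}$.
    The set $\{z : A'z < b'\}$ is open and invariant under $\ker A'$.
    Hence, it contains an integer point if and only if the convex set $\{Uz : z \in \R^s,\ A'z < b'\}$ does.
    As $U$ vanishes on $\ker A'$, we may set all coordinates of $z$ outside a column basis of $A'$ to zero.
    The convex set is then defined by a first-order formula with integer coefficients, at most $d$ free variables, and at most $d+1$ quantified real variables, one of which represents $\theta$.
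    Khachiyan and Porkolab~\cite{KP} showed that one can decide in polynomial time whether a convex set defined by such a formula contains an integer point, provided that the total number of variables is fixed.
\end{proof}

\end{document}
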